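# Step sizes alone give the projected Mann scheme the optimal rate for an inverse strongly monotone mapping on a bounded set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an inverse strongly monotone mapping $A$ on a bounded closed convex subset $C$ of a real Hilbert space, we study the scheme $x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\lambda_nAx_n)$. With bounded steps $\lambda_n$, its worst-case error is at least of order $n^{-1/2}$. We show that it reaches the optimal order $1/n$ without an anchor or a momentum term. An explicit choice of $\alpha_n$ and of unbounded $\lambda_n$ gives a gap $O(1/n)$ at every iterate, and a residual $O(1/n)$ whenever $n$ is a power of two. For a monotone Lipschitzian mapping on a bounded set, the scheme attains the order $n^{-1/2}$, which is the best possible for it, and its extragradient form attains $1/n$. These upper bounds extend to 2-uniformly convex Banach spaces. We also prove that, if $\alpha_n\lambda_n$ is bounded, no prescribed parameters that beat the order $n^{-1/2}$ give weak convergence for all inverse strongly monotone problems on bounded sets. Applications and examples conclude the paper.

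**Keywords:** Mann iteration, variational inequality, long steps, optimal rate, equilibrium problem.

**MSC(2020):** Primary: 47J25; Secondary: 47H05, 47J20, 65K15.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $C$ a nonempty closed convex set of diameter $D$. For $C\subseteq H$, we write $P_C$ for the metric projection and $N_Cx$ for the normal cone at $x$.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C\times C$. Given $\alpha>0$, it is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
In that case $A$ is $1/\alpha$-Lipschitzian, and $I-\lambda A$ is nonexpansive for $0\le\lambda\le2\alpha$.

The variational inequality for $A$ asks for $x\in C$ with $\langle Ax,z-x\rangle\ge0$ for all $z\in C$. We measure the error of a point $x\in C$ by its *gap* and its *residual*,
$$g(x)=\sup_{z\in C}\langle Ax,x-z\rangle,\qquad \rho(x)=\inf\{\|Ax+\nu\|:\nu\in N_Cx\}.$$
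Both vanish exactly at the solutions, and $g\le D\rho$ when $C$ is bounded.

Applying the averaging process of Mann [21] to the projection method gives
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\lambda_nAx_n),\qquad n\ge1.\tag{1.1}$$
In 2003, Takahashi and Toyoda [27] proved weak convergence of this scheme, composed with a further nonexpansive mapping, for steps in a compact subinterval of $(0,2\alpha)$. Under-relaxation is known to allow steps below $4\alpha$; see [14] and, in continuous time, [1].

To obtain strong convergence, Yao, Liou and Marino [30] shrank the argument of the projection towards the origin. In 2014, Bagherboum and Razani [3] combined the two ideas in the scheme
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nS_nP_C[(1-\varepsilon_n)(x_n-\lambda Ax_n)],\tag{1.2}$$
where the $S_n$ are nonexpansive. For $0<\lambda<2\alpha$, and under suitable conditions on the remaining data, it converges strongly to the common solution of least norm. The factor $1-\varepsilon_n$ makes the origin an *anchor* in the sense of Halpern [16].

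Anchors were later found to affect speed as well. Mann's iteration has worst-case order $n^{-1/2}$ [4, 11], as does the last iterate of the extragradient method of Korpelevich [19]; see [7, 15]. Their anchored versions have order $1/n$ [8, 12, 20, 25, 32], and this order is optimal [12, 23]. A recent account is [9]. Methods with momentum reach the same order [5, 31]. All methods of this order known to us use an anchor or a memory of earlier iterates.

One may therefore ask whether a choice of parameters is enough to accelerate (1.1). In smooth convex minimization, the long steps of Altschuler and Parrilo [2] accelerate gradient descent, although not to the optimal order. For unconstrained saddle problems, Shugart and Altschuler [26] use negative steps to make gradient descent-ascent converge.

Our starting point is an observation about (1.2). Projection onto a ball centred at the origin is multiplication by a factor in $(0,1]$. Hence, when the step is long enough to leave the ball, the plain scheme (1.1) produces the factor $1-\varepsilon_n$ by itself. This suggests that a bounded constraint set can replace the anchor. We prove that every bounded set does so as far as speed is concerned, but not as far as convergence of the iterates is concerned.

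Let $m_n$ be the distance from $n$ to the next larger power of two:
$$m_n=2^{k+1}-n\qquad(2^k\le n<2^{k+1},\ k\ge0).$$
Thus $\{m_n\}$ is $1;\ 2,1;\ 4,3,2,1;\ 8,7,\dots$. Suppose that $C$ is bounded and $A$ is $\alpha$-inverse strongly monotone. Theorem 2.2 shows that (1.1), with $\alpha_n=1/m_n$ and $\lambda_n=2\alpha m_n$, satisfies
$$g(x_n)\le\frac{13D^2}{2\alpha n}\quad(n\ge2),\qquad \rho(x_n)\le\frac{4D}{\alpha n}\quad(n=2,4,8,\dots).$$
The parameters depend neither on $C$ nor on the number of iterations. Theorem 2.3 treats monotone Lipschitzian mappings. Theorem 2.5 shows that prescribed parameters with bounded $\alpha_n\lambda_n$ cannot both beat $n^{-1/2}$ and guarantee weak convergence. Section 3 contains applications. The examples of Section 4 show that the acceleration is lost if the long steps, the Mann averaging or the boundedness of $C$ is dropped.

The proof uses the regularized gap function of Fukushima [13], who also used the direction in (1.1) as a descent direction for it. The new point is that this function, divided by $\lambda$, does not increase while $\lambda$ is lowered linearly to zero, where it becomes $\rho^2/2$. Coefficients that count down to a final time occur, for other methods, in [18, 31, 33]. In particular, Kim and Fessler [18] use them to turn a small function gap into a small gradient. That the extragradient method does not increase $\rho$ was shown in [7].

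We prove the upper bounds in a wider setting, since the argument is the same. Earlier $O(1/n)$ bounds in non-Euclidean norms include those for the weaker Minty gap of an average [22] and for games with linear utilities [6]. Let $X$ be a real Banach space such that, for some $\sigma\in(0,1]$,
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-\sigma t(1-t)\|x-y\|^2\tag{1.3}$$
for all $x,y\in X$ and $t\in[0,1]$. These are the 2-uniformly convex spaces, and they are reflexive. One can take $\sigma=1$ in $H$, and $\sigma=p-1$ in $L^p$ for $1<p\le2$ (see [28]).

Let $C\subseteq X$ and $A:C\to X^*$, with monotonicity understood through the duality pairing. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and put $\varphi=+\infty$ outside $C$. The *mixed variational inequality* asks for $x\in C$ with
$$\langle Ax,z-x\rangle+\varphi(z)-\varphi(x)\ge0,\qquad z\in C.\tag{1.4}$$
Its gap and residual are
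$$g(x)=\sup_{z\in C}\{\langle Ax,x-z\rangle+\varphi(x)-\varphi(z)\},\qquad \rho(x)=\inf_{\nu\in\partial\varphi(x)}\|Ax+\nu\|.$$
If $\rho(x)<\infty$, the subgradient inequality gives
$$\langle Ax,x-z\rangle+\varphi(x)-\varphi(z)\le\rho(x)\|x-z\|,\qquad z\in C.\tag{1.5}$$
For $x\in C$, $u\in X^*$ and $\lambda>0$, put
$$Q_\lambda(x,u)=\operatorname*{argmin}_{z\in C}\Big\{\langle u,z\rangle+\varphi(z)+\frac1{2\lambda}\|x-z\|^2\Big\}.$$
The minimizer exists and is unique by (1.3). If $X=H$ and $\varphi=0$ on $C$, then $\partial\varphi=N_C$ and $Q_\lambda(x,u)=P_C(x-\lambda u)$.

We need three elementary lemmas.

**Lemma 1.1.** *Let $y=Q_\lambda(x,u)$ and $d=(x-y)/\lambda$. There is $\nu\in\partial\varphi(y)$ such that $\|u+\nu\|=\|d\|$, $\langle u+\nu,d\rangle=\|d\|^2$ and*
$$\tfrac12\|w+\nu\|^2\le\tfrac12\|d\|^2+\langle w-u,d\rangle+\tfrac1{2\sigma}\|w-u\|^2,\qquad w\in X^*.$$

*Proof.* By the sum rule for subdifferentials, there is $\nu\in\partial\varphi(y)$ such that $u+\nu$ is a subgradient of $\frac12\|\cdot\|^2$ at $d$. This gives the two equalities. By (1.3), for every $v\in X$,
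$$\tfrac12\|v\|^2\ge\tfrac12\|d\|^2+\langle u+\nu,v-d\rangle+\tfrac\sigma2\|v-d\|^2 .$$
Therefore
$$\langle w+\nu,v\rangle-\tfrac12\|v\|^2\le\tfrac12\|d\|^2+\langle w-u,d\rangle+\langle w-u,v-d\rangle-\tfrac\sigma2\|v-d\|^2 .$$
Take the supremum over $v$. $\square$

We regard $\mathbb C$ as a real Hilbert space. For $b>0$ and $0<\tau\le1$, put
$$\xi(\tau,b)=\frac\tau b\big(\tau+i\sqrt{1-\tau^2}\big).$$

**Lemma 1.2.** *Multiplication by $\xi=\xi(\tau,b)$ is $b$-inverse strongly monotone and has norm $\tau/b$. For $c,t\ge0$ we have $|c-t\xi|\ge c\sqrt{1-\tau^2}$. If also $t\le bc$, then $|c-t\xi|\le c-t\tau^2/(2b)$.*

*Proof.* We have $|\xi|=\tau/b$, $\operatorname{Re}\xi=b|\xi|^2$ and
$$|c-t\xi|^2=c^2-\frac{2ct\tau^2}{b}+\frac{t^2\tau^2}{b^2}=c^2(1-\tau^2)+\tau^2\Big(c-\frac tb\Big)^2 .$$
For $t\le bc$, the middle expression is at most $c^2-ct\tau^2/b\le(c-t\tau^2/(2b))^2$. $\square$

**Lemma 1.3.** (Xu [29]) *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n$, where $\beta_n\in[0,1]$, $\sum_n\beta_n=\infty$ and $\limsup_n\delta_n\le0$. Then $a_n\to0$.*

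## 2. Iterative scheme and optimal rate

We first prove the upper bounds, then the lower bound, and finally examine the convergence of the iterates. For $x\in C$ and $u\in X^*$, define
$$V_\lambda(x,u)=\frac1\lambda\sup_{z\in C}\Big\{\langle u,x-z\rangle+\varphi(x)-\varphi(z)-\frac{\|x-z\|^2}{2\lambda}\Big\}\qquad(\lambda>0),\tag{2.1}$$
$$V_0(x,u)=\tfrac12\inf_{\nu\in\partial\varphi(x)}\|u+\nu\|^2 .$$
The supremum in (2.1) is attained at $Q_\lambda(x,u)$, and $V_0(x,Ax)=\frac12\rho(x)^2$.

**Lemma 2.1.** *Let $x\in C$, $u\in X^*$, $\lambda>0$, $y=Q_\lambda(x,u)$, $d=(x-y)/\lambda$ and $V=V_\lambda(x,u)$. Then:*

1. *$\frac12\|d\|^2\le V$.*
2. *If $u=Ax$ and $C$ is bounded, then $\lambda V\le g(x)\le\lambda V+D\sqrt{2V}$.*
3. *If $0<a\le1$ and $x'=(1-a)x+ay$, then for every $w\in X^*$,*
$$V_{(1-a)\lambda}(x',w)\le V+\langle w-u,d\rangle+\tfrac1{2\sigma}\|w-u\|^2 .$$

*Proof.* Take $\nu$ from Lemma 1.1 and set
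$$B(v)=\varphi(v)-\varphi(y)-\langle\nu,v-y\rangle,\qquad v\in C.$$
The function $B$ is convex and nonnegative, and $B(y)=0$. For $v,z\in C$ and $w\in X^*$,
$$\langle w,v-z\rangle+\varphi(v)-\varphi(z)=\langle w+\nu,v-z\rangle+B(v)-B(z)\le\|w+\nu\|\,\|v-z\|+B(v).\tag{2.2}$$
The equality in (2.2), with $(w,v,z)=(u,x,y)$, gives
$$V=\tfrac12\|d\|^2+\frac{B(x)}\lambda.\tag{2.3}$$
This proves (1).

The first inequality in (2) follows from the definitions. For the second, (2.2) gives $g(x)\le D\|d\|+B(x)$, and we apply (2.3).

To prove (3), insert (2.2) in (2.1). For every $\mu>0$ we get
$$V_\mu(x',w)\le\tfrac12\|w+\nu\|^2+\frac{B(x')}{\mu}.$$
Convexity gives $B(x')\le(1-a)B(x)$. Hence, if $a<1$,
$$V_{(1-a)\lambda}(x',w)\le\tfrac12\|w+\nu\|^2+\frac{B(x)}\lambda .$$
This also holds for $a=1$, because then $\nu\in\partial\varphi(x')$. Now (3) follows from Lemma 1.1 and (2.3). $\square$

**Theorem 2.2.** *Let $C$ be a nonempty bounded closed convex subset of a Banach space $X$ satisfying (1.3). Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $A:C\to X^*$ be $\alpha$-inverse strongly monotone. Starting from any $x_1\in C$, define*
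$$\begin{cases}y_n:=Q_{\lambda_n}(x_n,Ax_n),\\ x_{n+1}:=(1-\alpha_n)x_n+\alpha_ny_n,\qquad(n\ge1),\end{cases}\tag{2.4}$$
*where $\alpha_n=1/m_n$, $\lambda_n=hm_n$ and $0<h\le2\sigma\alpha$. Then*
$$g(x_n)\le\frac{13D^2}{hn}\quad(n\ge2),\qquad \rho(x_n)\le\frac{8D}{hn}\quad(n=2,4,8,\dots).\tag{2.5}$$
*Every weak cluster point of $\{x_n\}$ solves (1.4). If the solution is unique, $\{x_n\}$ converges weakly to it.*

*Proof.* Put $d_n=(x_n-y_n)/\lambda_n$, so that $x_{n+1}-x_n=-hd_n$. Put also
$$W_n=V_{\lambda_n}(x_n,Ax_n),\qquad W_n'=V_{(1-\alpha_n)\lambda_n}(x_{n+1},Ax_{n+1}).$$
Since $(1-\alpha_n)\lambda_n=h(m_n-1)$, we have
$$W_n'=W_{n+1}\ \text{ if }m_n>1,\qquad W_n'=\tfrac12\rho(x_{n+1})^2\ \text{ if }m_n=1.\tag{2.6}$$
Lemma 2.1(3) gives
$$W_n'\le W_n-\frac1h\langle Ax_{n+1}-Ax_n,x_{n+1}-x_n\rangle+\frac1{2\sigma}\|Ax_{n+1}-Ax_n\|^2.\tag{2.7}$$
As $\alpha/h\ge1/(2\sigma)$, it follows that $W_n'\le W_n$.

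Write $r_k=\rho(x_{2^k})$. By (2.6) and Lemma 2.1(2),
$$\tfrac12r_{k+1}^2\le W_n\le W_{2^k}\le\frac{g(x_{2^k})}{h2^k}\qquad(2^k\le n<2^{k+1}).\tag{2.8}$$

We show by induction that $r_k\le8D/(h2^k)$ for $k\ge1$. Since $x_2=y_1$, Lemma 1.1 gives
$$r_1\le\|d_1\|+\|Ax_2-Ax_1\|\le\frac Dh+LD,\tag{2.9}$$
where $L$ is a Lipschitz constant of $A$. With $L=1/\alpha\le2/h$, we obtain $r_1\le3D/h$, which settles the case $k=1$. If the claim holds for $k$, then $g(x_{2^k})\le Dr_k$ by (1.5), and (2.8) yields
$$\tfrac12r_{k+1}^2\le W_n\le\frac{8D^2}{h^24^k}\qquad(2^k\le n<2^{k+1}).\tag{2.10}$$
Thus $r_{k+1}\le4D/(h2^k)=8D/(h2^{k+1})$. This proves the second estimate in (2.5).

Next let $2^k\le n<2^{k+1}$ with $k\ge1$. Set $t=m_n/2^k$, so that $n=2^k(2-t)$. By Lemma 2.1(2) and (2.10),
$$g(x_n)\le\frac{4D^2}{h2^k}(2t+1)=\frac{4D^2}{hn}(2t+1)(2-t)\le\frac{25D^2}{2hn}.$$
This proves the first estimate.

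Finally, let $\bar x$ be a weak cluster point. By monotonicity,
$$\langle Az,x_n-z\rangle+\varphi(x_n)-\varphi(z)\le g(x_n),\qquad z\in C.$$
Since $\varphi$ is weakly lower semicontinuous, $\langle Az,\bar x-z\rangle+\varphi(\bar x)-\varphi(z)\le0$. Replace $z$ by $\bar x+t(z-\bar x)$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. This shows that $\bar x$ solves (1.4). The last assertion follows from the weak compactness of $C$. $\square$

The restriction to powers of two in the residual estimate has a simple reason. After a proper average, the iterate may be an interior point of $C$. For $\varphi=0$ the residual there is $\|Ax\|$, which need not be small near a solution on the boundary.

We now drop inverse strong monotonicity.

**Theorem 2.3.** *Let $X$, $C$ and $\varphi$ be as in Theorem 2.2, and let $A:C\to X^*$ be monotone and $L$-Lipschitzian, with $L>0$. Let $x_1\in C$ and $\alpha_n=1/m_n$.*

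1. *If $\lambda_n=\sqrt\sigma\,2^{-k/2}m_n/L$ for $2^k\le n<2^{k+1}$, then the sequence (2.4) satisfies*
$$g(x_n)\le\frac{54LD^2}{\sqrt{\sigma n}}\quad(n\ge2),\qquad \rho(x_n)\le\frac{11LD}{\sqrt{\sigma n}}\quad(n=2,4,8,\dots).$$
2. *If $\lambda_n=hm_n$ with $0<h\le\sigma/L$, then (2.5) holds for the sequence defined by*
$$\begin{cases}v_n:=(1-\alpha_n)x_n+\alpha_nQ_{\lambda_n}(x_n,Ax_n),\\ x_{n+1}:=(1-\alpha_n)x_n+\alpha_nQ_{\lambda_n}(x_n,Av_n),\qquad(n\ge1).\end{cases}\tag{2.11}$$

*In both cases every weak cluster point of $\{x_n\}$ solves (1.4).*

*Proof.* We keep the notation $W_n$, $W_n'$ and $r_k$, and we may assume $D>0$. Relation (2.6) remains valid. The assertion about cluster points follows from the gap estimates as before.

(1) Put $\Theta=LD/\sqrt\sigma$ and $h_k=\sqrt\sigma\,2^{-k/2}/L$. For $2^k\le n<2^{k+1}$, inequality (2.7) holds with $h=h_k$. By monotonicity and Lemma 2.1(1),
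$$W_n'\le W_n+\frac{L^2h_k^2}{2\sigma}\|d_n\|^2\le(1+2^{-k})W_n .$$
The product of these factors over the block is at most $e$.

We claim that $r_k\le11\Theta2^{-k/2}$ for $k\ge1$. Inequality (2.9), with $h=h_0$, gives $r_1\le2\Theta$. Suppose that the claim holds for $k$. Since $\lambda_{2^k}=D2^{k/2}/\Theta$, we have
$$W_{2^k}\le \frac{Dr_k}{\lambda_{2^k}}\le11\Theta^22^{-k}.$$
As $11e<30$, the number $\frac12r_{k+1}^2$ and all the $W_n$ in the block are at most $30\Theta^22^{-k}$. Hence $r_{k+1}^2\le120\Theta^22^{-(k+1)}$, which proves the claim. For $n$ in the block, Lemma 2.1(2) gives
$$g(x_n)\le(30+\sqrt{60})\,\Theta D\,2^{-k/2}\le\frac{54\Theta D}{\sqrt n}.$$

(2) Let $y=Q_{\lambda_n}(x_n,Ax_n)$ and $y'=Q_{\lambda_n}(x_n,Av_n)$. Put $d=(x_n-y)/\lambda_n$ and $d'=(x_n-y')/\lambda_n$. Then
$$x_{n+1}-x_n=-hd',\qquad x_{n+1}-v_n=h(d-d').$$
For $(x,u,\lambda)=(x_n,Ax_n,\lambda_n)$, the function in braces in (2.1) attains its maximum $\lambda_nW_n$ at $y$. By (1.3), its value at $y'$ is at most $\lambda_nW_n-\frac{\sigma}{2\lambda_n}\|y-y'\|^2$. Consequently,
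$$V_{\lambda_n}(x_n,Av_n)\le W_n+\langle Av_n-Ax_n,d'\rangle-\tfrac\sigma2\|d-d'\|^2 .$$
Lemma 2.1(3), with $u=Av_n$ and $w=Ax_{n+1}$, gives
$$W_n'\le V_{\lambda_n}(x_n,Av_n)+\langle Ax_{n+1}-Av_n,d'\rangle+\frac{L^2h^2}{2\sigma}\|d-d'\|^2 .$$
Adding the two inequalities, we get
$$W_n'\le W_n-\frac1h\langle Ax_{n+1}-Ax_n,x_{n+1}-x_n\rangle-\frac{\sigma^2-L^2h^2}{2\sigma}\|d-d'\|^2\le W_n .$$
Moreover, $x_2=Q_h(x_1,Av_1)$, so Lemma 1.1 gives $r_1\le D/h+\|Ax_2-Av_1\|\le2D/h$. The rest of the proof of Theorem 2.2 applies unchanged. $\square$

The order $1/n$ cannot be improved by any deterministic method. This is known (see [12, 23]); we include the usual argument in the form needed here.

**Proposition 2.4.** *Let $C$ be the closed unit ball of $\ell^2$, let $\alpha>0$ and let $N\ge2$. Consider a deterministic method that evaluates $A$ at $q_1,\dots,q_{N-1}\in C$ and returns $q_N\in C$, each point depending only on the earlier answers. For some affine $\alpha$-inverse strongly monotone mapping $A$,*
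$$2\rho(q_N)\ge g(q_N)\ge\frac1{4\alpha N}.$$

*Proof.* When $q_k$ is produced, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1},q_1,\dots,q_k$, and give the answer
$$\frac1{2\alpha}\Big(\sum_{j<k}\langle q_k,v_j\rangle(v_j-v_{j+1})-\frac{v_1}{\sqrt N}\Big).\tag{2.12}$$
Let $U$ be the orthogonal operator with $Uv_j=v_{j+1}$ for $j<N$ and $Uv_N=-v_1$, equal to the identity on $\{v_1,\dots,v_N\}^\perp$. Put
$$v=\sum_{j=1}^Nv_j,\qquad \omega=\frac{v}{2\sqrt N},\qquad Ax=\frac1{2\alpha}(I-U)(x-\omega).$$
This mapping is $\alpha$-inverse strongly monotone, and $Aq_k$ equals (2.12) for every $k\le N$.

We have $\langle Aq_N,v\rangle=-1/(2\alpha\sqrt N)$, so $\|Aq_N\|\ge1/(2\alpha N)$. The set $C$ contains the ball of radius $1/2$ about $\omega$, and $\langle Aq_N,q_N-\omega\rangle\ge0$. Hence $g(q_N)\ge\frac12\|Aq_N\|$. $\square$

We turn to the convergence of the whole sequence. In the real Hilbert space $H_0=\mathbb R\oplus\ell^2(\mathbb C)$, write $x=(s,\zeta)$ with $\zeta=(\zeta(1),\zeta(2),\dots)$. Let $\zeta^+$ and $\zeta^-$ be the parts of $\zeta$ with even and odd indices, respectively. The set
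$$C_0=\{(s,\zeta):\ (s-1)^2+\|\zeta^+\|^2\le13,\ \ (s+1)^2+\|\zeta^-\|^2\le13\}$$
is bounded, closed and convex, and it contains the unit ball.

**Theorem 2.5.** *Fix $\alpha>0$ and sequences $\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,\infty)$ with $\sup_n\alpha_n\lambda_n<\infty$. For the scheme (1.1) on $C_0$, let $\gamma_n$ be the supremum of $g(x_n)$ over all $x_1\in C_0$ and all linear $\alpha$-inverse strongly monotone mappings $A$ on $H_0$. If*
$$\liminf_{n\to\infty}\sqrt n\,\gamma_n=0,$$
*then for some such $x_1$ and $A$ the sequence $\{x_n\}$ does not converge weakly.*

*Proof.* Let $b=\max\{\alpha,\sup_n\alpha_n\lambda_n\}$. For numbers $\tau_k\in(0,1]$ to be chosen, put $\xi_k=\xi(\tau_k,b)$ and
$$A(s,\zeta)=\big(0,(\xi_k\zeta(k))_{k\ge1}\big).$$
By Lemma 1.2, $A$ is $\alpha$-inverse strongly monotone and $\|A\|\le1/b$. Each step of (1.1) is therefore a $2$-Lipschitzian function of $x_n$. We consider only orbits $x_n=(s_n,\zeta_n)$ with $s_1=0$ and $\|\zeta_1\|\le1$.

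First, we describe one step. The origin satisfies both constraints strictly. So, by the Karush–Kuhn–Tucker conditions, $P_{C_0}(x_n-\lambda_nAx_n)$ has the components
$$\hat s_n=\frac{s_n+\mu_n^+-\mu_n^-}{1+\mu_n^++\mu_n^-},\qquad \hat\zeta_n^\pm=\kappa_n^\pm(\zeta_n^\pm-\lambda_nA\zeta_n^\pm),\qquad \kappa_n^\pm=\frac1{1+\mu_n^\pm}.$$
Here $\mu_n^\pm\ge0$, and a multiplier can be positive only if its constraint holds with equality. By induction, $|s_n|\le1$ and $|\hat s_n|\le1$.

Put $\beta_n^\pm=\alpha_n(1-\kappa_n^\pm)$ and $t_n^\pm=\alpha_n\lambda_n\kappa_n^\pm$. Then $t_n^\pm\le b\kappa_n^\pm\le b(1-\beta_n^\pm)$. With the sign determined by the parity of $k$,
$$\zeta_{n+1}(k)=(1-\beta_n^\pm-t_n^\pm\xi_k)\,\zeta_n(k).$$
Lemma 1.2 gives
$$(1-\beta_n^\pm)\sqrt{1-\tau_k^2}\,|\zeta_n(k)|\le|\zeta_{n+1}(k)|\le\Big(1-\frac{t_n^\pm\tau_k^2}{2b}\Big)|\zeta_n(k)|.\tag{2.13}$$
In particular, $\|\zeta_n\|\le1$ for all $n$.

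If $\mu_n^\pm>0$, then $3\le\|\hat\zeta_n^\pm\|\le1+\kappa_n^\pm\lambda_n\|\zeta_n^\pm\|/b$. Thus
$$\mu_n^\pm>0\ \Longrightarrow\ 2\alpha_n\le t_n^\pm\|\zeta_n^\pm\|/b\le1.\tag{2.14}$$
It follows that $\beta_n^\pm\le1/2$ for all $n$. Let $\chi_n=1$ if $\mu_n^->0$, and $\chi_n=0$ otherwise. Since
$$1-\hat s_n=\frac{1-s_n+2\mu_n^-}{1+\mu_n^++\mu_n^-}\le\kappa_n^+(1-s_n)+2\chi_n,$$
we also have
$$1-s_{n+1}\le(1-\beta_n^+)(1-s_n)+2\alpha_n\chi_n.\tag{2.15}$$

Next, we choose the $\tau_k$ and integers $1=n_0<n_1<\cdots$ inductively. Put $\eta_k=2^{-n_{k-1}-k-2}$. We require that the orbit starting from
$$p_k=(0,(\eta_1,\dots,\eta_k,0,0,\dots))$$
satisfy $(-1)^ks_{n_k}>1/2$. This orbit does not depend on the $\tau_j$ with $j>k$. We treat even $k$; for odd $k$, replace $s$ by $-s$ and exchange the signs $+$ and $-$.

Let $\tau=\min\{1,\tau_1,\dots,\tau_{k-1}\}$, and try $\tau_k=N^{-1/2}$ with $N\ge2$. All nonzero coordinates of $\zeta_n^-$ have index less than $k$. Hence (2.13) and (2.14) give
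$$\|\zeta_{n+1}^-\|\le\|\zeta_n^-\|-\tau^2\alpha_n\chi_n,\qquad\text{and so}\qquad\sum_n\alpha_n\chi_n\le\tau^{-2}.$$
Suppose that $s_n\le1/2$ for all $n>n_{k-1}$. Summing (2.15) over these $n$ gives $\frac12\sum_{n>n_{k-1}}\beta_n^+\le2+2\tau^{-2}$. Therefore
$$\sum_n\beta_n^+\le M:=n_{k-1}+4+4\tau^{-2}.$$
We have $1-\beta\ge4^{-\beta}$ on $[0,1/2]$, and $(1-1/N)^{N-1}\ge1/e$. So (2.13) yields $|\zeta_N(k)|\ge\eta_k4^{-M}/\sqrt e$. Since $C_0$ contains the unit ball and $\langle Ax_N,x_N\rangle\ge0$,
$$\sqrt N\,\gamma_N\ge\sqrt N\,\|Ax_N\|\ge\frac{\eta_k4^{-M}}{b\sqrt e}.$$
The right side does not depend on $N$. By hypothesis, we can choose $N$ for which this inequality fails. For that choice, $s_{n_k}>1/2$ for some $n_k>n_{k-1}$, as required.

Finally, start from $x_1=(0,(\eta_1,\eta_2,\dots))$. Then $\|x_1-p_k\|\le2^{-n_k-2}$. Each step is $2$-Lipschitzian, so the orbits of $x_1$ and $p_k$ differ by at most $1/8$ at time $n_k$. Thus the orbit of $x_1$ satisfies $(-1)^ks_{n_k}>3/8$ for every $k$, and it has no weak limit. $\square$

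Theorem 2.5 applies in particular to the parameters of Theorem 2.2. Its threshold is sharp: for $\alpha_n=1$ and $\lambda_n=\alpha$, scheme (1.1) iterates an averaged mapping, converges weakly and has the classical order $n^{-1/2}$.

On a ball, however, speed and convergence are compatible. Let $C\subseteq H$ be a closed ball about the origin. Then $P_C(x_n-\lambda_nAx_n)=\kappa_n(x_n-\lambda_nAx_n)$ with $\kappa_n\in(0,1]$, where we take $\kappa_n=1$ if the projection is inactive. Scheme (1.1) becomes
$$x_{n+1}=(1-\beta_n)x_n-\alpha_n\lambda_n\kappa_nAx_n,\qquad \beta_n=\alpha_n(1-\kappa_n)\le1-\kappa_n.\tag{2.16}$$

**Proposition 2.6.** *In Theorem 2.2, let $X=H$ and $\varphi=0$, and let $C$ be a closed ball about the origin. Then $\{x_n\}$ converges weakly to a solution. If $A$ has a zero in $C$ and $\sum_n\beta_n=\infty$, it converges strongly to the solution $\omega$ of least norm.*

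*Proof.* Any two solutions $z,z'$ satisfy $\langle Az-Az',z-z'\rangle\le0$, so $Az=Az'$. If this common value is nonzero, the solution is unique, because it minimizes a nonzero linear functional on a ball. Theorem 2.2 then gives weak convergence.

Suppose that $A$ vanishes on the solution set, which is closed and convex. By (2.16),
$$x_{n+1}=(1-\beta_n)(I-h_nA)x_n,\qquad h_n=\frac{h\kappa_n}{1-\beta_n}\le2\alpha.$$
Thus $\|x_{n+1}-z\|\le\|x_n-z\|+\beta_n\|z\|$ for every solution $z$. If $\sum_n\beta_n<\infty$, then $\lim_n\|x_n-z\|$ exists. All weak cluster points are solutions, so Opial's lemma gives weak convergence.

If $\sum_n\beta_n=\infty$, we use
$$\|x_{n+1}-\omega\|^2\le(1-\beta_n)\|x_n-\omega\|^2+2\beta_n\langle\omega,\omega-x_{n+1}\rangle.$$
Since the weak cluster points are solutions, $\limsup_n\langle\omega,\omega-x_{n+1}\rangle\le0$. Lemma 1.3 gives $x_n\to\omega$. $\square$

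## 3. Applications

We apply Theorems 2.2 and 2.3 to fixed point problems and then to equilibrium problems.

**3.1. Nonexpansive and pseudocontractive mappings.** Let $S:C\to C$, where $C\subseteq H$, satisfy
$$\|Sx-Sy\|^2\le\|x-y\|^2+\theta\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.\tag{3.1}$$
The mapping is *$\theta$-strictly pseudocontractive* if $0\le\theta<1$, and *pseudocontractive* if $\theta=1$. Nonexpansive mappings correspond to $\theta=0$.

**Theorem 3.1.** *Let $C\subseteq H$ be nonempty, bounded, closed and convex. Given $S:C\to C$ and $x_1\in C$, define*
$$x_{n+1}=\Big(1-\frac1{m_n}\Big)x_n+\frac1{m_n}P_C\big((1-\lambda_n)x_n+\lambda_nSx_n\big).\tag{3.2}$$
*The following estimates hold for $n=2,4,8,\dots$.*

1. *If $S$ is $\theta$-strictly pseudocontractive and $\lambda_n=(1-\theta)m_n$, then*
$$\|x_n-Sx_n\|\le\frac{8D}{(1-\theta)n}.$$
2. *If $S$ is pseudocontractive and $\ell$-Lipschitzian, and $\lambda_n$ is as in Theorem 2.3(1) with $\sigma=1$ and $L=1+\ell$, then*
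$$\|x_n-Sx_n\|\le\frac{11(1+\ell)D}{\sqrt n}.$$

*Proof.* Put $A=I-S$. Then (3.2) is (1.1), and (3.1) is equivalent to
$$\langle Ax-Ay,x-y\rangle\ge\frac{1-\theta}2\|Ax-Ay\|^2.$$
Taking $z=Sx$ in (1.5) gives $\|x-Sx\|\le\rho(x)$. Now apply Theorem 2.2 with $h=1-\theta$, and Theorem 2.3(1). $\square$

In contrast with part (2), the ordinary Mann iteration can fail for a Lipschitzian pseudocontraction of a disc [10].

Part (1) also applies to the common solution problem of [3] on a bounded set. Suppose that nonexpansive mappings $S_j:C\to C$ have a common fixed point which solves the variational inequality for a $\beta$-inverse strongly monotone mapping $B$. By strict convexity, the common solutions are the fixed points of the nonexpansive mapping
$$S=\tfrac12P_C(I-\beta B)+\sum_{j\ge1}2^{-j-1}S_j.$$
The estimate then concerns $S$, not the individual $S_j$.

**3.2. Equilibrium problems.** Let $C\subseteq H$ be bounded, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $F:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $F(x,y)+F(y,x)\le0$. Assume that $F$ is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. By [24], for $r>0$ and $x\in H$ there is a unique $u=T_rx\in C$ with
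$$F(u,z)+\varphi(z)-\varphi(u)+\tfrac1r\langle z-u,u-x\rangle\ge0,\qquad z\in C,$$
and $T_r$ is nonexpansive.

**Corollary 3.2.** *Under these assumptions, let $B:C\to H$ be $\beta$-inverse strongly monotone and let $0<r\le2\beta$. Generate $\{x_n\}$ by (3.2) with $S=T_r(I-rB)$ and $\lambda_n=m_n$, and put $u_n=Sx_n$. For $n=2,4,8,\dots$ and every $z\in C$,*
$$F(u_n,z)+\varphi(z)-\varphi(u_n)+\langle Bu_n,z-u_n\rangle\ge-\frac{8D}{rn}\|z-u_n\|.$$

*Proof.* By the definition of $T_r$, the left side is at least
$$-\tfrac1r\langle z-u_n,(I-rB)u_n-(I-rB)x_n\rangle\ge-\tfrac1r\|z-u_n\|\,\|u_n-x_n\|.$$
Since $S$ is nonexpansive, Theorem 3.1(1) applies. $\square$

The next application uses a non-Euclidean norm. Let $C\subseteq\mathbb R^K$ be a product of $r$ probability simplices, and regard $(Ax)(i)$ as the cost of the pure strategy $i$. A point $x\in C$ is an *$\varepsilon$-well-supported equilibrium* if
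$$(Ax)(i)\le(Ax)(j)+\varepsilon$$
whenever $x(i)>0$ and $i,j$ belong to the same simplex. Thus every strategy in use is nearly optimal, whereas a small gap controls only the average cost.

**Theorem 3.3.** *Let $K\ge3$ and $L>0$. Let $A$ be monotone on this set $C$, with $\|Ax-Ay\|_\infty\le L\|x-y\|_1$. Put $q=2\ln K$ and $p=q/(q-1)$. Generate $\{x_n\}$ as in Theorem 2.3(2), with $X=\ell_p^K$, $\varphi=0$ and $h=(p-1)/(eL)$. For $n=2,4,8,\dots$, the point $x_n$ is an $\varepsilon$-well-supported equilibrium with*
$$\varepsilon=\frac{174\,rL\ln K}{n}.$$

*Proof.* We have $1<p\le2$, $\sigma=p-1=1/(q-1)$ and $D\le2r$. Since $K^{1/q}=\sqrt e$, the mapping $A$ is $eL$-Lipschitzian from $\ell_p^K$ to $\ell_q^K$. Theorem 2.3(2) gives
$$\rho(x_n)\le\frac{32e\,rL\ln K}{n}.$$
In (1.5), let $z$ be obtained from $x_n$ by moving the mass $x_n(i)>0$ from $i$ to $j$. This gives $(Ax_n)(i)-(Ax_n)(j)\le2\rho(x_n)$. Finally, $64e<174$. $\square$

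## 4. Numerical examples

The first example shows that each ingredient of Theorem 2.2 is needed. In the first two examples, the parameters $\alpha_n\in[0,1]$ and $\lambda_n>0$ may even be chosen adaptively.

**Example 4.1.** Let $C$ be the closed unit disc in $\mathbb C$. Let $x_1=1$, $Ax=\xi(\tau,\alpha)x$ and $N\ge2$. Then $g(x)\ge|Ax|=\tau|x|/\alpha$. By (2.16) and Lemma 1.2, scheme (1.1) satisfies
$$|x_{n+1}|\ge\kappa_n\sqrt{1-\tau^2}\,|x_n|.$$

(a) *Bounded steps.* Suppose that $\lambda_n\le\Lambda$ for $n<N$, and take $\tau=\min\{N^{-1/2},\alpha/\Lambda\}$. Then $|x_n-\lambda_nAx_n|\le2|x_n|$, so $\kappa_n|x_n|\ge\min\{|x_n|,1/2\}$. Induction gives $|x_N|\ge1/(2\sqrt e)$, and hence
$$g(x_N)\ge\frac14\min\Big\{\frac1{\alpha\sqrt N},\frac1\Lambda\Big\}.$$
Bounded steps therefore cannot beat $N^{-1/2}$, and the order $1/N$ requires steps of order at least $N$.

(b) *No averaging.* Suppose that $\alpha_n=1$ for all $n$, and take $\tau=N^{-1/2}$. Then
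$$|x_{n+1}|=\min\{1,|x_n-\lambda_nAx_n|\}\ge\sqrt{1-\tau^2}\,|x_n|.$$
Hence $g(x_N)\ge1/(\alpha\sqrt{eN})$, whatever the steps.

(c) *No bounded constraint.* Replace $C$ by $\mathbb C$, and take $\tau=N^{-1/2}$. Then $\kappa_n=1$, so $\rho(x_N)=|Ax_N|\ge1/(\alpha\sqrt{eN})$ for all parameters.

For a numerical comparison on the disc, let $\alpha=1/2$, $N=2^{20}$ and $\tau=2^{-10}$. Then $S=I-A$ is a rotation. Steps $\lambda_n\le2\alpha$ never activate the projection, so every choice of parameters in the classical range leaves
$$|x_N-Sx_N|\ge1.18\times10^{-3}.$$
The parameters of Theorem 3.1(1) guarantee $|x_N-Sx_N|\le1.53\times10^{-5}$.

**Example 4.2.** On the unit disc, let $x_1=1$ and $Ax=iLx$. This mapping is monotone and $L$-Lipschitzian. If the projection in (1.1) is inactive, then $|x_{n+1}|\ge|x_n|$. Otherwise the projected point $y_n$ satisfies $|y_n|=1$ and $\langle x_n,y_n\rangle\ge0$, so
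$$|x_{n+1}|^2\ge(1-\alpha_n)^2|x_n|^2+\alpha_n^2\ge\frac{|x_n|^2}{1+|x_n|^2}.$$
In both cases $|x_{n+1}|^{-2}\le|x_n|^{-2}+1$. Thus $g(x_n)=L|x_n|\ge L/\sqrt n$ for all parameters. The order in Theorem 2.3(1) is therefore the best possible for (1.1).

**Example 4.3.** Let $C=[-1,1]$ and $Sx=-x$. Let $N\ge2$ be a power of two, and let $x_1=1/(N-1)$. With $\lambda_n=m_n$, scheme (3.2) reads
$$x_{n+1}=\Big(1-\frac1{m_n}\Big)x_n+\frac1{m_n}P_C\big((1-2m_n)x_n\big).$$
For $n<N$ we have $2m_n-1\le N-1$, so the projection is inactive and $x_{n+1}=-x_n$. Hence $|x_N-Sx_N|=D/(N-1)$, which is within a factor $8$ of the bound in Theorem 3.1(1). At the next step $m_N=N$, the projection acts for the first time, and $x_{N+1}=0$ is the fixed point of $S$.
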